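# Stability in the Mean and a Sharp Two-Fifths Law for Worst-Case Generalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuci et al. (2025) bound the worst generalization error over a training trajectory by $\beta^{1/3}$ times a topological complexity, where $\beta$ measures the stability of the trajectory as a random set. Their argument needs only a weaker property, which we call *mean stability*. It depends only on the law of the set, and for a single output it is exactly the stability of Hardt, Recht and Singer. We determine what this property implies. Over mean stable sets of at most $T$ points, the largest possible expected worst-case error is of order
$$\min\Big\{1,\ (\beta\log T)^{2/5}+\sqrt{(\log T)/n}\Big\}$$
for every sample size $n$, every $\beta$, and every $T\ge 5000$. The upper bound extends to lifetime sums and magnitude, and so improves the exponent of the known topological bounds under a weaker assumption. It rests on an inequality for convex partitions of Gaussian space. The lower bound comes from a family of hypotheses that each overfit, while the set they form hides this from every linear test.

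## 1 Introduction

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample from a distribution $\mu$ on $\mathcal Z$, and let $\ell:\mathbb R^d\times\mathcal Z\to[0,1]$ be a loss. Write $\mathcal R(w)=\mathbb E_{z\sim\mu}\ell(w,z)$ and $\widehat{\mathcal R}_S(w)=\frac1n\sum_i\ell(w,z_i)$. We study algorithms that turn $S$ and an independent seed $U$ into a nonempty closed set $\mathcal W_{S,U}\subset\mathbb R^d$.

**Example 1.1.** The set may consist of $T$ iterates of a stochastic optimizer. A guarantee over this set covers every stopping rule.

**Example 1.2.** An ordinary randomized learner gives a singleton, and a fixed hypothesis class gives a constant set.

The quantity to control is
$$G_S(\mathcal W_{S,U})=\sup_{w\in\mathcal W_{S,U}}\big(\mathcal R(w)-\widehat{\mathcal R}_S(w)\big).$$
It has been related to fractal dimensions of the set (Şimşekli et al., 2020), and to its lifetime sums and positive magnitude (Andreeva et al., 2024). These bounds contain a mutual information term, which can be infinite. Building on the hypothesis set stability of Foster et al. (2019), Tuci et al. (2025) replaced that term by a stability parameter $\beta$. For a complexity measure $\mathbf C$, their bounds have the informal shape
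$$\mathbb E\,G_S(\mathcal W_{S,U})\lesssim\beta^{1/3}\Big(1+\mathbb E\sqrt{\log\mathbf C(\mathcal W_{S,U})}\Big).\tag{1}$$
The survey of Leroux et al. (2026) reports the same exponent, and we know of no published improvement.

For a single uniformly stable output, the sharp dependence on $\beta$ is linear. Upper bounds were given by Feldman and Vondrák (2019), Bousquet et al. (2020) and Nguyen-Cung and Nguyen (2026), and lower bounds by Liu and Lu (2020) and Dewasurendra (2026). These results do not settle the exponent in (1), because the points of a set carry no labels and stability holds only on average over the seed.

**Contributions.** We isolate the property behind (1) and find the best bound that follows from it.

- We define *mean stability*. It follows from random set stability and suffices for the key lemma of Tuci et al.
- We prove that it gives the exponent $2/5$ (Theorem 3.5 and Corollary 4.2). For $\beta=1/n$, the rate improves from $n^{-1/3}$ to $n^{-2/5}$.
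- We construct mean stable sets that match this bound up to an absolute constant, jointly in $n$, $\beta$ and $T$ (Theorem 3.7).
- We show that the exponent is $1/2$ for sets of two points, and that Rademacher complexity alone cannot give more than $1/3$.

All proofs are in the Appendix. We assume throughout that the suprema, near-maximizers and covers we use are measurable.

## 2 Technical Background

Write $S\simeq S'$ when two datasets differ in at most one entry.

**Definition 2.1** (Hardt et al., 2016). A randomized learner $w_{S,U}$ is $\beta$-stable if, for all $S\simeq S'$ and all $z$,
$$\big|\mathbb E_U[\ell(w_{S,U},z)-\ell(w_{S',U},z)]\big|\le\beta .$$

Such a learner has expected generalization error at most $\beta$. For sets, a *selection* is a deterministic map $\omega$ with $\omega(\mathcal W,S)\in\mathcal W$.

**Definition 2.2** (Tuci et al., 2025). An algorithm is $\beta$-*random set stable* if, for each $J\ge1$ and each selection $\omega$, some map $\omega'$ with $\omega'(\mathcal W,w)\in\mathcal W$ satisfies
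$$\mathbb E_U\big|\ell(w,z)-\ell(\omega'(\mathcal W_{S',U},w),z)\big|\le\beta J,\qquad w=\omega(\mathcal W_{S,U},S),$$
for all $z$ and all $S,S'$ that differ in $J$ entries.

The absolute value is outside the expectation in the first definition and inside it in the second. The bounds (1) use Definition 2.2 only through Lemma 3.4 of Tuci et al., which states that for every divisor $J$ of $n$,
$$\mathbb E\,G_S(\mathcal W_{S,U})\le2\,\mathbb E\,\mathbf{Rad}_{\tilde S_J}(\mathcal W_{S,U})+2J\beta.\tag{2}$$
Here $\tilde S_J$ is an independent sample of size $J$, and $\mathbf{Rad}_{\tilde S_J}(\mathcal W)=\mathbb E_\sigma\sup_{w\in\mathcal W}\frac1J\sum_j\sigma_j\ell(w,\tilde z_j)$ with independent uniform signs $\sigma_j$.

## 3 Main Theoretical Results

### 3.1 Mean stability

For a finitely supported $\phi:\mathcal Z\to\mathbb R$, let
$$h_S(\phi)=\mathbb E_U\sup_{w\in\mathcal W_{S,U}}\sum_z\phi_z\,\ell(w,z).$$

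**Assumption 3.1** ($\beta$-mean stability). For all $S\simeq S'$ and all $\phi$, we have $|h_S(\phi)-h_{S'}(\phi)|\le\beta\|\phi\|_1$.

No coupling of the two runs is involved. For instance, the assumption holds whenever the laws of $\mathcal W_{S,U}$ and $\mathcal W_{S',U}$ are within $\beta$ in total variation.

**Lemma 3.2.**

1. *For singletons, mean stability is Definition 2.1.*
2. *Definition 2.2 implies $\beta$-mean stability, even if it is assumed only for $J=1$.*
3. *Mean stability implies (2).*
4. *If $\mathcal Z$ and the sets are finite, mean stability is equivalent to the following condition. For all $S\simeq S'$ and every random point $w\in\mathcal W_{S,U}$, some random point $w'\in\mathcal W_{S',U}$ satisfies $|\mathbb E[\ell(w,z)-\ell(w',z)]|\le\beta$ for all $z$. Both points may use additional randomness.*

The second item needs an argument of its own. Tuci et al. remark that the case $J=1$ of their definition is equivalent to the general case, but this equivalence fails.

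**Proposition 3.3.** *For all $n,M\ge2$, some algorithm satisfies Definition 2.2 for $J=1$ with $\beta=1/M$, but satisfies it for $J=2$ only if $\beta\ge1/4$.*

### 3.2 A worst-case generalization bound for mean stable sets

An improvement of (1) must use more about the set than its Rademacher complexity.

**Proposition 3.4.** *For every $n$ and $\beta\in(0,1]$, there are a learning problem and a deterministic $\beta$-random set stable algorithm such that, for every $S$, we have $G_S(\mathcal W_S)\ge\beta^{1/3}/2$ and $\mathbf{Rad}_{\tilde S_J}(\mathcal W_S)\le3/\sqrt J$ for all $J$ and $\tilde S_J$.*

We therefore work with covers. An $(N,\delta)$-*cover* of $\mathcal W$ consists of $N$ points of $\mathcal W$ such that each $w\in\mathcal W$ satisfies $\sup_z|\ell(w,z)-\ell(w_c,z)|\le\delta$ for one of these points $w_c$.

**Theorem 3.5.** *Suppose that Assumption 3.1 holds and that $\mathcal W_{S,U}$ has an $(N,\delta)$-cover, where $N$ and $\delta$ may depend on $(S,U)$. Let $k=\mathbb E\log(eN)$. Then*
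$$\mathbb E\,G_S(\mathcal W_{S,U})\le10\,(\beta k)^{2/5}+10\sqrt{k/n}+14\,\mathbb E\big[\delta\sqrt{\log(eN)}\big].$$

The idea of the proof is as follows. Stability controls the values of $h_S$, whereas the losses of a maximizer are derivatives of $h_S$. To pass from values to derivatives, we add Gaussian weights of size $s$ at $m$ random data points. This creates three main errors:

- $s\sqrt{mk}$, from perturbing the maximizer;
- $\beta/s$, from differentiating;
- a bias, because the perturbed maximizer depends on which points were chosen.

A direct information bound on the bias gives $\sqrt{k/m}$, which leads back to the cube root. The next lemma gives $k/m$, and balancing the three errors then gives $(\beta k)^{2/5}$.

**Lemma 3.6.** *Let $\tau:\mathbb R^m\to\{1,\dots,N\}$ have convex level sets. Let $g$ be a standard Gaussian vector, and let $g^{(j)}$ be $g$ with its $j$-th coordinate set to zero. Then*
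$$\sum_{j=1}^m\mathrm{TV}\big(\mathrm{Law}\,\tau(g),\ \mathrm{Law}\,\tau(g^{(j)})\big)\le2\log N.$$

Choosing a near-maximizer by adding noise is familiar from Bassily et al. (2016) and Feldman and Vondrák (2018), and Gaussian smoothing of a maximum from Abernethy et al. (2014). The closest relative of Lemma 3.6 that we know is the work of De et al. (2022), who use log-concavity to determine the sign of second-order Gaussian coefficients of symmetric convex sets.

### 3.3 A matching lower bound

**Theorem 3.7.** *There is an absolute constant $c>0$ with the following property. For all $n\ge1$, $\beta\ge0$ and $T\ge5000$, there are a distribution on a finite space, a loss that is $1$-Lipschitz in $w$, and a $\beta$-mean stable algorithm with $|\mathcal W_{S,U}|\le T$ such that*
$$\mathbb E\,G_S(\mathcal W_{S,U})\ge c\,\min\Big\{1,\ (\beta\log T)^{2/5}+\sqrt{(\log T)/n}\Big\}.$$

Theorem 3.5 with $\delta=0$ gives the reverse inequality up to a constant.

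The construction activates each data point with probability $p$, and its hypotheses overfit on the active points. The error is therefore of order $p$. A test $\phi$ that tries to detect whether a point $x$ belongs to $S$ meets three obstacles.

1. The point $x$ must be active, which costs a factor $p$.
2. The hypotheses are designed so that one or two active points reveal nothing. Only fluctuations of the other active points carry information, which costs $\sqrt p\,\|\phi\|_2$.
3. Four data-independent hypotheses usually attain the maximum and hide the rest. They fail to do so with probability of order at most $p\|\phi\|_1/\|\phi\|_2$.

The product of these factors is $p^{5/2}\|\phi\|_1$. This mechanism needs more than two hypotheses.

**Proposition 3.8.** *If Assumption 3.1 holds and $|\mathcal W_{S,U}|\le2$, then $\mathbb E\,G_S(\mathcal W_{S,U})\le\beta+\sqrt{2\beta+1/n}$. For every $n$ and $\beta\le1$, some such algorithm has expected error at least $\sqrt{\beta/8}$.*

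## 4 Applications

We now express Theorem 3.5 through the lifetime sum $\mathbf E^\alpha$ and the magnitude $\mathbf{Mag}$, whose definitions are recalled in Appendix A. We use the regularity condition of Tuci et al.

**Assumption 4.1.** For every $z$, the map $\ell(\cdot,z)$ is $L_{S,U}$-Lipschitz on $\mathcal W_{S,U}$, where $L_{S,U}>0$.

**Corollary 4.2.** *Suppose that Assumptions 3.1 and 4.1 hold and that $\mathcal W_{S,U}$ is finite. For $\alpha\in(0,1]$, let*
$$k_\alpha=1+\mathbb E\log\big(1+2(2L_{S,U}\sqrt n)^\alpha\,\mathbf E^\alpha(\mathcal W_{S,U})\big).$$
*Then*
$$\mathbb E\,G_S(\mathcal W_{S,U})\le10(\beta k_\alpha)^{2/5}+17\sqrt{k_\alpha/n}.$$
*Moreover, with $\rho=\beta^{2/5}+n^{-1/2}$,*
$$\mathbb E\,G_S(\mathcal W_{S,U})\le24\rho\;\mathbb E\log^{3/2}\Big(2e\,\mathbf{Mag}\big(\rho^{-1}L_{S,U}\cdot\mathcal W_{S,U}\big)\Big).$$

The logarithm in $k_\alpha$ is the one in Theorem 4.4 of Tuci et al., with the expectation now taken inside the roots. Up to the complexity factor, the rate $n^{-1/2}$ is reached at $\beta=n^{-5/4}$, whereas (1) needs $\beta=n^{-3/2}$. The second bound also holds with positive magnitude, which is at least the magnitude. It uses a finer scale and a higher power of the logarithm than theirs.

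**Sharpness.** Take $T=5000$ and $\beta=n^{-a}$ with $0<a<5/4$. The sets built for Theorem 3.7 lie in $[0,1]^{2n}$ and have $L_{S,U}=1$, so $k_\alpha=O(\log n)$. Hence mean stability implies no bound of the form $(\beta^\gamma+n^{-1/2})\,\mathrm{poly}(k_\alpha)$ with $\gamma>2/5$.

## 5 Concluding Remarks

Stability in expectation controls the worst-case error at order $\beta$ for one hypothesis, $\beta^{1/2}$ for two, and $(\beta\log T)^{2/5}$ for $T\ge5000$, apart from the sampling term. The cube root in the known topological bounds can therefore be improved. The exponent $2/5$ is the limit for every argument that, like (2), needs only mean stability.

**Limitations & future work.** Our upper bounds hold under Definition 2.2, but Theorem 3.7 concerns mean stability. We do not claim that $2/5$ is optimal under the stronger definition. The hard instance is a designed algorithm rather than a gradient method. We have not optimized the threshold $5000$, and we do not know whether three hypotheses already force the exponent $2/5$.

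# Appendices

## A Additional Technical Background

### A.1 Standard facts

**(F1)** The standard Gaussian measure $\gamma$ satisfies $\gamma(\frac12A+\frac12B)\ge\sqrt{\gamma(A)\gamma(B)}$ for convex sets $A,B$ (Prékopa, 1973).

**(F2)** For probability vectors $p,q$, both $\sum_c(\sqrt{p_c}-\sqrt{q_c})^2$ and $2\,\mathrm{TV}(p,q)^2$ are at most $\mathrm{KL}(p\|q)$. If $g_1,\dots,g_m$ are independent and $\tau$ takes at most $N$ values, then the mutual informations satisfy $\sum_jI(g_j;\tau)\le\log N$.

**(F3)** Suppose that $\mathbb Ee^{\lambda X_c}\le e^{\nu\lambda^2/2}$ for all $\lambda\in\mathbb R$ and $c\le N$. Then $\mathbb E\max_cX_c\le\sqrt{2\nu\log N}$. Also $\mathbb Ee^{X_c^2/(4\nu)}\le\sqrt2$, and hence $\mathbb E\max_cX_c^2\le4\nu\log(eN)$.

**(F4)** If the $\zeta_i$ are independent and uniform on $[-1,1]$ and $\theta\neq0$, then the density of $\sum_i\theta_i\zeta_i$ is at most $1/(\sqrt2\|\theta\|_2)$ (Ball, 1986).

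**(F5)** Let $X$ be a nonempty random compact subset of $[0,1]^q$. The means of the random points of $X$, with additional randomness allowed, form a compact convex set. Its support function is $\phi\mapsto\mathbb E\max_{x\in X}\langle\phi,x\rangle$ (Molchanov, 2017, Chapter 2).

### A.2 Topological complexities

Let $\mathcal W\subset\mathbb R^d$ be finite. Its lifetime sum $\mathbf E^\alpha(\mathcal W)$ is the sum of the $\alpha$-th powers of the edge lengths in a minimum spanning tree.

For $t>0$, the matrix $Z=(e^{-t\|x-y\|})_{x,y\in\mathcal W}$ is positive definite (Leinster, 2013). The magnitude is $\mathbf{Mag}(t\cdot\mathcal W)=\mathbf 1^\top Z^{-1}\mathbf 1$. The positive magnitude is the sum of the positive entries of $Z^{-1}\mathbf 1$.

## B Omitted Proofs

### B.1 A key technical lemma: proof of Lemma 3.6

Fix $j$. Let $p_c(u)$ be the $(m-1)$-dimensional Gaussian measure of the section of $\{\tau=c\}$ at $g_j=u$. Then $\tau(g^{(j)})$ has law $p(0)$, and $\tau(g)$ has law $\bar p=\mathbb Ep(g_j)$.

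By convexity, the section at $0$ contains the Minkowski average of the sections at $u$ and $-u$. So (F1) gives $p_c(0)\ge\sqrt{p_c(u)p_c(-u)}$. Since $g_j$ is symmetric,
$$\bar p_c-p_c(0)\le\tfrac12\mathbb E\Big(\sqrt{p_c(g_j)}-\sqrt{p_c(-g_j)}\Big)^2\le2\,\mathbb E\Big(\sqrt{p_c(g_j)}-\sqrt{\bar p_c}\Big)^2.$$
Summing the positive parts over $c$ and using (F2), we get
$$\mathrm{TV}(\bar p,p(0))\le2\,\mathbb E\,\mathrm{KL}(p(g_j)\|\bar p)=2I(g_j;\tau(g)).$$
Now sum over $j$ and use (F2) again. ∎

### B.2 Proof of Theorem 3.5

Let $\varepsilon=(\beta k)^{2/5}+\sqrt{k/n}$ and $D=\mathbb E[\delta\sqrt{\log(eN)}]$, so that $\mathbb E\delta\le D$. Since $G_S\le1$, we may assume $\varepsilon\le1/4$. Set
$$m=\lceil k/\varepsilon\rceil,\qquad s=\varepsilon^{3/2}/k,\qquad\eta=2/(ns).$$
Because $k\ge1$ and $k/n\le\varepsilon^2$,
$$m\le\frac{5k}{4\varepsilon},\qquad sm\le1,\qquad\eta\le2\sqrt\varepsilon\le1.\tag{3}$$

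**Step 1: symmetrization and perturbation.** We use a paired sample, as in Foster et al. (2019) and Steinke and Zakynthinou (2020). Draw $2n$ independent points $z_{i,\pm}$ from $\mu$ and a uniform $\sigma\in\{\pm1\}^n$. Let $S=(z_{i,\sigma_i})_{i\le n}$, and let $\mathcal F$ be generated by these points, $\sigma$ and $U$.

Define $v(w)\in[-1,1]^n$ by $v(w)_i=\ell(w,z_{i,-})-\ell(w,z_{i,+})$, and let $V$ be the closure of $v(\mathcal W_{S,U})$. The unused points form an i.i.d. sample independent of $(S,U)$. Jensen's inequality therefore gives
$$\mathbb E\,G_S(\mathcal W_{S,U})\le\Gamma:=\mathbb E\max_{v\in V}\langle\sigma/n,v\rangle.$$

The cover expresses $V$ as a union of compact sets $V_1,\dots,V_N$, with points $v_c\in V_c$ such that $\|v-v_c\|_\infty\le2\delta$ on $V_c$.

Put $H_\sigma(\theta)=\mathbb E_U\max_{v\in V}\langle\theta,v\rangle$. If $\sigma'$ differs from $\sigma$ in one sign, Assumption 3.1 gives
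$$|H_\sigma(\theta)-H_{\sigma'}(\theta)|\le2\beta\|\theta\|_1\quad\text{for all }\theta\in\mathbb R^n.\tag{4}$$

Take indices $i_1,\dots,i_m$ uniform on $\{1,\dots,n\}$ and standard Gaussians $g_1,\dots,g_m$, all independent of each other and of $\mathcal F$. Define
$$\xi=s\sum_jg_je_{i_j},\qquad\Psi=\max_{v\in V}\langle\sigma/n+\xi,v\rangle,\qquad\Lambda=\sum_j\sigma_{i_j}g_j,\qquad Q=\frac{\mathbb E[\Lambda\Psi]}{sm}.$$
We show that $Q$ is not much smaller than $\Gamma$, and then that $Q$ is small.

**Step 2: reduction to $N$ affine functions.** Let
$$r_c=\max_{v\in V_c}\big(\langle\sigma/n,v\rangle+\langle\xi,v-v_c\rangle\big),\qquad a_c=\mathbb E[r_c\mid\mathcal F].$$
Then $\Psi=\max_c(r_c+\langle\xi,v_c\rangle)$. Define $\tilde\Psi=\max_c(a_c+\langle\xi,v_c\rangle)$ and $\tilde Q=\mathbb E[\Lambda\tilde\Psi]/(sm)$. Jensen's inequality and the bound $\mathbb E\|\xi\|_1\le sm\le1$ give
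$$\max_{v\in V_c}\langle\sigma/n,v\rangle\le a_c\le\langle\sigma/n,v_c\rangle+4\delta.\tag{5}$$

Condition on $\mathcal F$. Replacing $(g_j,i_j)$ by an independent copy $(g_j',i_j')$ changes $r_c$ by at most $2s\delta(|g_j|+|g_j'|)$. We symmetrize the Doob martingale differences of $r_c$, as in Kontorovich (2014). The conditional moment generating function of the $j$-th difference is then at most
$$\mathbb E\cosh\big(2\lambda s\delta(|g_j|+|g_j'|)\big)\le\mathbb E\cosh(4\lambda s\delta g_j)=e^{8\lambda^2s^2\delta^2}.$$
Thus (F3) applies to the variables $r_c-a_c$ with $\nu=16ms^2\delta^2$, and
$$\mathbb E[(\Psi-\tilde\Psi)^2\mid\mathcal F]\le64ms^2\delta^2\log(eN).$$
Since $\mathbb E[\Lambda^2\mid\mathcal F]=m$, the conditional Cauchy–Schwarz inequality yields
$$|Q-\tilde Q|\le8D.\tag{6}$$

**Step 3: a lower bound on $\tilde Q$.** Given $\mathcal F$ and the indices, let $\tau(g)$ be the smallest $c$ attaining $\tilde\Psi$. The level sets of $\tau$ are defined by affine inequalities, so they are convex. Gaussian integration by parts gives
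$$\tilde Q=\frac1m\sum_j\mathbb E\big[\sigma_{i_j}(v_{\tau(g)})_{i_j}\big].$$

Let $\tau_j=\tau(g^{(j)})$. The summands lie in $[-1,1]$. By Lemma 3.6, replacing $\tau(g)$ with $\tau_j$ in the $j$-th summand changes the average by at most $4k/m$.

The variable $\tau_j$ depends only on $\mathcal F$ and $(g_l,i_l)_{l\ne j}$. We may therefore average over $i_j$, which gives
$$\tilde Q\ge\frac1m\sum_j\mathbb E\langle\sigma/n,v_{\tau_j}\rangle-\frac{4k}m.$$

Let $\xi^{(j)}=\xi-sg_je_{i_j}$. For every $c$,
$$a_{\tau_j}\ge a_c+\langle\xi^{(j)},v_c\rangle-\max_{c'}\langle\xi^{(j)},v_{c'}\rangle.$$
Given $\mathcal F$ and the indices, these inner products are centered Gaussians of variance at most $ms^2$. By (F3),
$$\mathbb E[a_{\tau_j}\mid\mathcal F]\ge\max_ca_c-s\sqrt{2m\log N}.$$
Using both sides of (5), we conclude that
$$\tilde Q\ge\Gamma-s\sqrt{2mk}-4k/m-4D.\tag{7}$$

**Step 4: an upper bound on $Q$.** Fix $j$, write $i=i_j$, and let $\sigma'$ be $\sigma$ with its $i$-th sign flipped. This flip preserves the joint law of the variables. Hence $2\,\mathbb E[\sigma_ig_j\Psi]=A_j+B_j$, where
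$$A_j=\mathbb E\big[\sigma_ig_j\big(H_\sigma(\sigma'/n+\xi)-H_{\sigma'}(\sigma'/n+\xi)\big)\big],$$
$$B_j=\mathbb E\big[\sigma_ig_j\big(H_\sigma(\sigma/n+\xi)-H_\sigma(\sigma'/n+\xi)\big)\big].$$
By (4) and (3),
$$A_j\le2\beta\,\mathbb E\big[|g_j|(1+s\|g\|_1)\big]\le2\beta(1+sm)\le4\beta.$$

To bound $B_j$, regard $\Psi$ as a convex Lipschitz function of $g$, with $\mathcal F$ and the indices fixed. Replacing $\sigma/n$ by $\sigma'/n$ in the linear form is the same as shifting $g_j$ by $-\eta\sigma_i$. Integration by parts gives
$$B_j=\mathbb E\big[\sigma_i\big(\partial_j\Psi(g)-\partial_j\Psi(g-\eta\sigma_ie_j)\big)\big].$$

Let $\kappa(g)$ be the smallest $c$ such that $V_c$ contains a maximizer in the definition of $\Psi$. Wherever $\Psi$ is differentiable, $\partial_j\Psi=sv_i$ for every maximizer $v$. Hence $|\partial_j\Psi/s-(v_{\kappa(g)})_i|\le2\delta$ almost everywhere.

With $\mathcal F$ and the indices still fixed, let $q(u)=\mathbb E[(v_{\kappa(g)})_i\mid g_j=u]$. By (F2), $\operatorname{Var}q(g_j)\le2I(g_j;\kappa)$. The $\chi^2$-divergence of $\mathcal N(\pm\eta,1)$ from $\mathcal N(0,1)$ is $e^{\eta^2}-1\le2\eta^2$. Cauchy–Schwarz now gives
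$$|\mathbb Eq(g_j-\eta\sigma_i)-\mathbb Eq(g_j)|\le2\eta\sqrt{I(g_j;\kappa)}.$$
We average over $j$, use $\sum_jI(g_j;\kappa)\le\log N$, and take expectations. The result is
$$\frac1{sm}\sum_jB_j\le4D+2\eta\sqrt{k/m}.$$
Since $Q=\frac1{2sm}\sum_j(A_j+B_j)$,
$$Q\le2\beta/s+\eta\sqrt{k/m}+2D.\tag{8}$$

**Step 5: conclusion.** Combining (6), (7) and (8),
$$\Gamma\le s\sqrt{2mk}+\frac{4k}m+\frac{2\beta}s+\eta\sqrt{\frac km}+14D.$$
By (3), the choice of $m$ and $s$, and the inequality $\beta k\le\varepsilon^{5/2}$, the first four terms are at most $2\varepsilon$, $4\varepsilon$, $2\varepsilon$ and $2\varepsilon$. ∎

### B.3 Proof of Theorem 3.7

We first build a family of functions that have different means on two sets of labels, although maxima over pairs of labels cannot distinguish the two sets. Let $\Pi_a=\{a\}\times\{1,\dots,25\}$ for $a\in\{0,1\}$, and let $\Pi=\Pi_0\cup\Pi_1$.

**Lemma B.1.** *There is a nonempty family $\mathcal T$ of at most $4900$ functions $t:\Pi\to\{0,1\}$ with the following properties.*

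1. *Every $t$ has exactly $12+a$ ones on $\Pi_a$.*
2. *Let $\pi\in\Pi_a$ and $\pi'\in\Pi_b$ be independent and uniform. For all real $x,y$, the law of $\max_{t\in\mathcal T}\big(xt(\pi)+yt(\pi')\big)$ does not depend on $(a,b)$.*

*Proof.* Order $\Pi$ by declaring
$$(0,i)\prec(1,i')\ \text{ for }1\le i,i'\le5,\qquad(1,i)\prec(0,i')\ \text{ for }6\le i,i'\le10,$$
with no other strict relations. Then $\mathbb P(\pi\preceq\pi')=1/25$ for all four choices of $(a,b)$. If $a=b$, the event is equality. If $a\ne b$, it contains $25$ of the $625$ pairs.

Take two distinct elements of $\Pi$, and an assignment of bits to them that is nondecreasing for this order. Extend it to all elements of index at most $10$ by putting a one exactly on those that lie above a prescribed one. At most $12$ values are now fixed in each $\Pi_a$. At least $13$ elements of each $\Pi_a$ remain, and none of them is comparable to any other element. We can therefore complete the assignment to a nondecreasing function with property 1.

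Let $\mathcal T$ contain one such completion for each pair and each assignment. Then $|\mathcal T|\le4\binom{50}2=4900$.

For any $\pi,\pi'$, the vector $(t(\pi),t(\pi'))$ takes both values $(0,0)$ and $(1,1)$ as $t$ ranges over $\mathcal T$. It takes the value $(1,0)$ exactly when $\pi\not\preceq\pi'$. So if $xy\ge0$, the maximum is always $x^++y^+$. If $x>0>y$, it is $(x+y)^+$ with probability $1/25$, and $x$ otherwise. The remaining case is symmetric. ∎

**The construction.** Let $\mu$ be uniform on $\mathcal Z=\{1,\dots,2n\}$. For $w\in\mathbb R^{2n}$, let $\ell(w,z)$ be $w_z$ clipped to $[0,1]$. Put $a_z=0$ if $z$ occurs in $S$, and $a_z=1$ otherwise.

Fix $p\in[0,1]$. The seed makes three independent choices for each $z$, independently over $z$:

- the point $z$ is *active* with probability $p$;
- a label $\iota_z$ is uniform on $\{1,\dots,25\}$;
- a number $\zeta_z$ is uniform on $[-1,1]$.

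Write $\pi_z=(a_z,\iota_z)$. Let $\mathcal V_a$ consist of the vectors $f^t$ for $t\in\mathcal T$, and the four vectors $\psi^{b,\pm}$ for $b\in\{0,1\}$, where
$$f^t_z=\begin{cases}t(\pi_z)&z\text{ active},\\1/2&\text{otherwise},\end{cases}\qquad\psi^{b,\pm}_z=\begin{cases}b&z\text{ active},\\(1\pm\zeta_z)/2&\text{otherwise}.\end{cases}$$
This definition makes sense for every $a\in\{0,1\}^{\mathcal Z}$, and $|\mathcal V_a|\le5000$.

**Lemma B.2.** *For all $a$, $\phi$ and $x\in\mathcal Z$, flipping $a_x$ changes $\mathbb E\max_{w\in\mathcal V_a}\langle\phi,w\rangle$ by at most $40\,p^{5/2}\sum_{z\ne x}|\phi_z|$.*

*Proof.* Nothing changes when $x$ is inactive. So condition on $x$ being active, on the set $A$ of the other active points, and on $\zeta$. Only the labels remain random.

Up to an additive constant that does not depend on $a$, the maximum equals $\max(F,M)$, where
$$F=\max_{t\in\mathcal T}\sum_{z\in A\cup\{x\}}\phi_zt(\pi_z),\qquad M=\Big(\phi_x+\sum_{z\in A}\phi_z\Big)^++\frac{|\Xi|}2,\qquad\Xi=\sum_{z\text{ inactive}}\phi_z\zeta_z.$$
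The number $M$ depends neither on $a$ nor on the labels. Let $\phi'$ be $\phi$ with its $x$-coordinate removed, and set
$$u=\sum_{z\in A}|\phi_z|,\qquad R^2=\sum_{z\in A}\phi_z^2-\max_{z\in A}\phi_z^2,$$
with $R=0$ if $A$ is empty.

*(a) There is no change unless $|\Xi|<2u$.* We have
$$F\le\phi_x^++\sum_{z\in A}\phi_z^+,\qquad M\ge\phi_x^+-\sum_{z\in A}\phi_z^-+\frac{|\Xi|}2.$$
So $|\Xi|\ge2u$ forces $\max(F,M)=M$ for both values of $a_x$. This covers the cases $A=\emptyset$ and $\phi'=0$.

*(b) The conditional expectation changes by at most $10R$.* Let $y\in A$ maximize $|\phi_y|$, and let $Y_t=\sum_{z\in A\setminus\{y\}}\phi_zt(\pi_z)$. By property 1, the mean $\bar Y$ of $Y_t$ is the same for all $t$. It does not depend on $a_x$. Moreover,
$$Y_t-\bar Y=\langle t,\Delta\rangle,\qquad\Delta=\sum_{z\in A\setminus\{y\}}\phi_z\big(e_{\pi_z}-\mathbb Ee_{\pi_z}\big)\in\mathbb R^\Pi.$$
Here $\|t\|_2=5$, and independence gives $\mathbb E\|\Delta\|_2^2\le R^2$. Therefore $\mathbb E|F-F_0|\le5R$, where
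$$F_0=\bar Y+\max_{t\in\mathcal T}\big(\phi_xt(\pi_x)+\phi_yt(\pi_y)\big).$$
By property 2, the law of $F_0$ does not depend on $a_x$. The claim follows because $\max(\cdot,M)$ is $1$-Lipschitz.

*(c) Given $A$, the probability that $|\Xi|<2u$ is at most $4u/\|\phi'\|_2$.* Let $r$ be the Euclidean norm of $\phi$ on the inactive points, so that $\|\phi'\|_2\le u+r$. If $r\le3u$, the claimed bound is at least one. If $r>3u$, then (F4) bounds the probability by $3u/r\le4u/(u+r)$.

*(d) We have $\mathbb E[Ru]\le p^{3/2}\|\phi'\|_1\|\phi'\|_2$.* For every $y\in A$, $R^2\le\sum_{z\in A\setminus\{y\}}\phi_z^2$. For fixed $y$, this sum is independent of the event $\{y\in A\}$ and has mean at most $p\|\phi'\|_2^2$. Hence
$$\mathbb E[Ru]=\sum_{y\ne x}|\phi_y|\,\mathbb E[R\,\mathbf 1_{y\in A}]\le\|\phi'\|_1\cdot p\cdot\sqrt p\,\|\phi'\|_2.$$

The point $x$ is active with probability $p$. By (a)–(d), the total change is at most
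$$\frac{40p\,\mathbb E[Ru]}{\|\phi'\|_2}\le40p^{5/2}\|\phi'\|_1.\qquad∎$$

**The stability term.** Let $K=\lfloor\log T/\log5000\rfloor$, so that $K\ge(\log T)/18$. Extend the seed by giving each $z$ an independent uniform color in $\{1,\dots,K\}$. Let $\mathcal W_{S,U}$ be the set of vectors that agree, on each color class, with some member of $\mathcal V_a$. The member may differ between classes. Then $|\mathcal W_{S,U}|\le5000^K\le T$.

The maximum of $\langle\phi,\cdot\rangle$ over $\mathcal W_{S,U}$ is a sum of $K$ maxima over $\mathcal V_a$, one for the restriction of $\phi$ to each class. Flipping $a_x$ affects only the class of $x$, and each other point lies in that class with probability $1/K$. By Lemma B.2, the flip changes the expected maximum by at most $40p^{5/2}\|\phi\|_1/K$.

Neighboring datasets differ in at most two of the bits $a_z$. The algorithm is therefore $\beta$-mean stable for
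$$p=\min\{1,(\beta K/80)^{2/5}\}.$$

Fix any $t\in\mathcal T$. Then $f^t\in\mathcal W_{S,U}$ and
$$\mathbb E_Uf^t_z=\frac{1-p}2+p\,\frac{12+a_z}{25}.$$
All training points have $a_z=0$, while at least half of $\mathcal Z$ has $a_z=1$. Thus $\mathbb E_UG_S(\mathcal W_{S,U})\ge p/50$ for every $S$.

**The sampling term.** This part is classical. Let $q=\min\{\lfloor\log_2T\rfloor,2n\}\ge2$, and let $\mu$ be uniform on $q$ points. Use the same coordinate loss and the fixed set $\mathcal W=\{0,1\}^q$, which is $0$-mean stable.

Then $\mathbb E\,G_S(\mathcal W)=\frac q{2n}\mathbb E|X|$, where $X$ is a centered $\mathrm{Bin}(n,1/q)$ variable. Its variance satisfies $v\ge n/(2q)\ge1/4$, and $\mathbb EX^4\le3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|X|\ge\sqrt{v/7}$, so $\mathbb E\,G_S(\mathcal W)\ge\sqrt{q/(56n)}$.

Taking the better of the two constructions proves the theorem. ∎

### B.4 Proof of Corollary 4.2

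Write $L=L_{S,U}$. Let $X\subset\mathcal W_{S,U}$ be a maximal subset whose pairwise distances exceed $r$. It is an $(|X|,Lr)$-cover. The two estimates of $|X|$ below follow ideas of Andreeva et al. (2024) and Meckes (2015).

**Lifetime sums.** The function $\|x-y\|^\alpha$ is a metric. Walk around a minimum spanning tree, using each edge twice, and shortcut the walk to a tour of $X$. If $|X|\ge2$, this gives $|X|r^\alpha\le2\mathbf E^\alpha$. Take $r=1/(2L\sqrt n)$. Theorem 3.5 then applies with $k\le k_\alpha$ and $\delta=1/(2\sqrt n)$, which gives the first bound.

**Magnitude.** Let $Z$ and $M$ be the similarity matrix and the magnitude at scale $L/\rho$. For every probability vector $u$, Cauchy–Schwarz gives $1\le M\,u^\top Zu$. In particular, $M\ge1$.

Take $r=\rho\log(2M)/L$ and let $u$ be uniform on $X$. Then $1/M\le1/|X|+1/(2M)$, so $|X|\le2M$. With $Y=\log(2eM)\ge1$, Theorem 3.5 bounds the expected error by
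$$10(\beta\,\mathbb EY)^{2/5}+10\sqrt{\mathbb EY/n}+14\rho\,\mathbb EY^{3/2}\le24\rho\,\mathbb EY^{3/2}.\qquad∎$$

### B.5 Proof of Lemma 3.2

1. For singletons, $h_S$ is linear in $\phi$. It therefore suffices to test point masses, which gives Definition 2.1.

2. Fix $\phi$ and $\epsilon>0$, and let $\omega$ select an $\epsilon$-maximizer of $\sum_z\phi_z\ell(\cdot,z)$. The matched point lies in $\mathcal W_{S',U}$, so $h_{S'}(\phi)\ge h_S(\phi)-\epsilon-\beta\|\phi\|_1$. Let $\epsilon\to0$ and exchange $S$ and $S'$.

3. We follow the block argument of Tuci et al. Split the indices into blocks of size $J$, and draw an independent sample $(z_i'')$. For a block $B$, let $\phi_B=\frac1J\sum_{i\in B}(\mathbf 1_{\{z_i''\}}-\mathbf 1_{\{z_i\}})$, so that $\|\phi_B\|_1\le2$. The expected error is at most the average of $\mathbb Eh_S(\phi_B)$ over the blocks. Keep $\phi_B$ fixed and replace the entries of $S$ in $B$ by fresh points, one at a time. This costs at most $2J\beta$ and makes the set independent of $\phi_B$. Ordinary symmetrization now gives (2).

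4. By (F5), the attainable mean loss vectors form a compact convex set $\mathcal M_S$ with support function $h_S$. The stated condition says that $\mathcal M_S\subset\mathcal M_{S'}+[-\beta,\beta]^{\mathcal Z}$. For compact convex sets, this inclusion is equivalent to $h_S\le h_{S'}+\beta\|\cdot\|_1$. ∎

### B.6 Proof of Proposition 3.3

Let $\mathcal Z=\{0,1\}^M$ and $d=M+1$, and let $\ell(w,z)$ be $\sum_{i\le M}w_iz_i$ clipped to $[0,1]$. Let $U$ be uniform on $\{1,\dots,M\}$, and let $\nu(S)$ be the number of nonzero entries of $S$. Define
$$\mathcal W_{S,U}=\{e_i:i\le M,\ i\ne U\}\cup\begin{cases}\{e_U+e_{M+1}\}&\nu(S)=0,\\\{e_U\}&\nu(S)=1,\\\emptyset&\nu(S)\ge2.\end{cases}$$

Let $\omega'$ return a point with the same first $M$ coordinates whenever one exists. For neighbors, none exists only if $\nu(S)=1$, $\nu(S')=2$ and the selected point is $e_U$. When $\nu(S)=1$, the set does not depend on $U$, so this event has probability $1/M$.

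Now take $S,S'$ at distance two with $\nu(S)=0$ and $\nu(S')=2$. Select the point whose last coordinate is nonzero. Any matched point is some $e_i$ with $i\ne U$, and $|z_U-z_i|$ has average $1/2$ over $z\in\mathcal Z$. So for some $z$, the expected difference of losses is at least $1/2$. This forces $2\beta\ge1/2$. ∎

### B.7 Proof of Proposition 3.4

Use the space $\mathcal Z=\{1,\dots,2n\}$ and the loss of B.3. Write $a(S)$ for the vector $(a_z)_z$, and $d_H$ for the Hamming distance between datasets. With $\epsilon=\beta^{1/3}$, let
$$\mathcal W_S=\big\{(\epsilon-\beta\,d_H(S,S'))^+\,a(S'):S'\in\mathcal Z^n\big\}.$$

Changing $J$ entries of $S$ moves each listed vector by at most $\beta J$ in the supremum norm. So Definition 2.2 holds, with $\omega'$ a nearest-point map for that norm. The vector indexed by $S'=S$ has generalization error at least $\epsilon/2$.

Nonzero vectors have $d_H(S,S')\le\epsilon/\beta$. Every vector is therefore of the form $t\,a(S)+y$, with $0\le t\le1$ and $\|y\|_2\le\epsilon\sqrt{2\epsilon/\beta}=\sqrt2$. It follows that
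$$J\,\mathbf{Rad}_{\tilde S_J}(\mathcal W_S)\le\mathbb E\Big|\sum_j\sigma_ja(S)_{\tilde z_j}\Big|+\sqrt2\,\mathbb E\Big\|\sum_j\sigma_je_{\tilde z_j}\Big\|_2\le3\sqrt J.\qquad∎$$

### B.8 Proof of Proposition 3.8

**Upper bound.** In the notation of B.2, write $V=\{\bar v\pm x\}$ with $x\in[-1,1]^n$. Then
$$H_\sigma(\theta)=\langle\theta,\mathbb E_U\bar v\rangle+\mathbb E_U|\langle\theta,x\rangle|.$$
The two terms are the odd and even parts of $H_\sigma$, so each satisfies (4). Flipping $\sigma_i$ in the odd part gives $\mathbb E[\sigma_i\bar v_i]\le\beta$. For $i\ne j$, flipping $\sigma_j$ in the even part gives
$$\mathbb E|\sigma_ix_i+\sigma_jx_j|-\mathbb E|\sigma_ix_i-\sigma_jx_j|\le4\beta.$$
For $i=j$, the left side is at most $2$.

For i.i.d. variables $X,X'\in[-1,1]$, the classical energy-distance identity and Cauchy–Schwarz give
$$\mathbb E|X+X'|-\mathbb E|X-X'|=\int_{-1}^1\big(\mathbb P(X\le t)-\mathbb P(-X\le t)\big)^2dt\ge2(\mathbb EX)^2.$$
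Apply this given $\mathcal F$, with $X=\sigma_ix_i$ for a uniform index $i$. We obtain $\mathbb E\langle\sigma/n,x\rangle^2\le2\beta+1/n$, and hence $\Gamma\le\beta+\sqrt{2\beta+1/n}$.

**Lower bound.** Use the space, the loss and the active points of B.3. Let $f_z=(2a_z-1)\mathbf 1_{z\text{ active}}$ and $\mathcal W_{S,U}=\{(\mathbf 1\pm f)/2\}$. Then $h_S(\phi)=\frac12\sum_z\phi_z+\frac12\mathbb E|\langle\phi,f\rangle|$.

Flipping one bit $a_y$ changes this by at most
$$p\,\mathbb E\Big|\sum_{z\ne y}\phi_zf_z\Big|\le p^2\|\phi\|_1.$$
So the algorithm is $2p^2$-mean stable. The point $(\mathbf 1+f)/2$ has expected generalization error at least $p/2$. Taking $p=\sqrt{\beta/2}$ completes the proof. ∎
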